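# The BBR Method for L1-regularized Logistic Regression Converges but Can Take Exponentially Many Passes

Claude

*Autonomous unpublished manuscript*

## Abstract

BBR is a cyclic coordinate descent method for L1-regularized logistic regression. It keeps a trust region radius for each feature and halves it whenever the feature does not move. Because L1 regularization is meant to keep many features from moving, we ask what this rule costs. We study the method in exact arithmetic, without a bias term, starting from zero with unit radii. On a bidiagonal 0/1 data set with $n$ instances, $n$ features, and penalty parameter $n^3$, BBR needs $\Omega(2^n/n^3)$ passes to come within a factor of two of the optimal value. Exponential lower bounds persist under small perturbations of the data and under any ordering within the passes. We also prove that the iterates converge to an optimal solution on every data set, with error $O(k^{-c})$ after $k$ passes for a data-dependent $c>0$. Finally, if halving is replaced by multiplication with $2^{-r}$, where $0\le r\le1$, the worst-case number of passes is polynomial for $r\le 1/(4n)$ and superpolynomial when $rn/\log n\to\infty$.

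**Keywords:** L1 regularization, logistic regression, coordinate descent, trust region, iteration complexity

## 1. Introduction

Sparse linear classifiers are often trained by L1-regularized logistic regression. For instances $x_i\in R^n$ with labels $y_i\in\{-1,+1\}$, $i=1,\dots,l$, and a penalty parameter $C>0$, the problem is

$$\min_w\quad f(w)\equiv\|w\|_1+L(w),\qquad L(w)\equiv C\sum_{i=1}^l\xi(y_iw^Tx_i),\qquad \xi(s)\equiv\ln(1+e^{-s}).\tag{1}$$

In the comparison of Yuan et al. (2010), the two solvers that most quickly gave good solutions of (1) on document data were coordinate descent methods. One is CDN, which uses a line search and is proved there to converge. The other is BBR (Genkin et al., 2007), which limits the step $d$ of feature $j$ by a radius $\Delta_j$ and then sets

$$\Delta_j\leftarrow\max(2|d|,\ \Delta_j/2).\tag{2}$$

Yuan et al. noted that BBR lacked a convergence proof, and we know of no later one.

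Rule (2) interacts with sparsity in a way that seems not to have been examined. A feature that stays at zero for $k$ passes has radius $2^{-k}$. If it is then needed, about $k$ further passes are spent on restoring its radius. One such delay only doubles the running time. *Can the delays of different features compound?*

We show that they can, so that each additional feature doubles the running time. The delays never prevent convergence in exact arithmetic. We also determine, up to a logarithmic factor, how slowly the radii must shrink for the number of passes to be polynomial.

### 1.1 Basic Properties of (1)

Let $f^*>0$ be the optimal value and $f_0\equiv f(0)=Cl\ln2$. On the level set $\mathcal L\equiv\{w\mid f(w)\le f_0\}$ we have $\|w\|_1\le f(w)\le f_0$. Because $|\xi'|\le1$ and $0<\xi''\le1/4$, every entry of $\nabla^2L$ is bounded in absolute value by

$$M\equiv\max_j\ \frac C4\sum_{i=1}^lx_{ij}^2 .$$

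The minimum-norm sub-gradient of $f$ is

$$\nabla^S_jf(w)\equiv\begin{cases}\nabla_jL(w)+\operatorname{sgn}(w_j)&\text{if }w_j\ne0,\\ \operatorname{sgn}(\nabla_jL(w))\max(|\nabla_jL(w)|-1,\,0)&\text{if }w_j=0.\end{cases}$$

For any optimal $w^*$, convexity gives

$$f(w)-f^*\le\|\nabla^Sf(w)\|_\infty\|w-w^*\|_1.\tag{3}$$

We will also use the identity

$$\xi(s)=\ln2-s/2+\chi(s),\qquad\chi(s)\equiv\ln\cosh(s/2).\tag{4}$$

### 1.2 Organization and Notation

Section 2 reviews related work and Section 3 specifies the method. Sections 4 and 5 give lower and upper bounds, and Section 6 discusses what remains open. The appendices contain the proofs, which do not rely on any cited result.

A *visit* is the update of one feature, and a *pass* visits every feature once. We write $w^k$ for the iterate at the start of pass $k$, $e_j$ for the $j$th unit vector, and $\|\cdot\|$ for the 2-norm.

## 2. A Survey of Existing Results

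### 2.1 Cyclic Coordinate Descent

Tseng and Yun (2009) proved convergence with line searches, and Khare and Rajaratnam (2014) proved convergence of the iterates with exact coordinate minimization. Bounds of order $1/k$ for various cyclic methods were given by Saha and Tewari (2013), Beck and Tetruashvili (2013), and Hong et al. (2017). Their explicit dependence on the dimension is at most polynomial. Sun and Ye (2021) showed that the cyclic order can lose a factor of order $n^2$ against random selection on quadratics. These analyses do not cover BBR, whose step may be an arbitrarily small fraction of the step suggested by its quadratic model.

### 2.2 Trust Region Updates

BBR descends from the L2-regularized method of Zhang and Oles (2001). Its adaptive trust region was later adopted for large drug safety studies (Suchard et al., 2013). For Newton methods with a single radius, Hsia et al. (2017) showed that the update rule can strongly affect the training time. We know of no worst-case analysis of (2).

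### 2.3 Related Techniques

Chains that reveal one coordinate at a time are the standard source of lower bounds in convex optimization (Nesterov, 2003). There, each link costs one iteration. Our examples use such chains, but the cost of a link grows geometrically. Compounding delays are known in non-convex problems, for gradient descent near saddle points (Du et al., 2017) and for follow-the-regularized-leader in potential games (Anagnostides et al., 2026). Our problems are convex, and the delay comes from the radius update.

Our convergence proof uses a bound on the length of the path. The closest published results we know concern products of orthogonal projections (Kirchheim et al., 2009; Güntürk and Thao, 2019). Counting the steps that are cut short at zero is also a device of Karimireddy et al. (2019).

## 3. The BBR Method

We follow the description in Yuan et al. (2010, Section 4.1.1). At a visit to feature $j$, let $v\equiv\nabla^S_jf(w)$ and

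$$U_j\equiv C\sum_{i=1}^lx_{ij}^2\max\big\{\xi''(s)\ \big|\ |s-y_iw^Tx_i|\le\Delta_j|x_{ij}|\big\}.$$

Then $\nabla^2_{jj}L(w+ze_j)\le U_j\le\frac C4\sum_ix_{ij}^2\le M$ for $|z|\le\Delta_j$. The step is $d=0$ if $v=0$, and otherwise

$$d=-\operatorname{sgn}(v)\cdot\begin{cases}\min(|v|/U_j,\ \Delta_j,\ |w_j|)&\text{if }vw_j>0,\\ \min(|v|/U_j,\ \Delta_j)&\text{otherwise.}\end{cases}\tag{5}$$

We introduce a parameter $r$ for the speed of shrinking. BBR is the case $r=1$.

> **Algorithm 1** BBR with shrinking factor $2^{-r}$
>
> 1. Given $0\le r\le1$. Let $w=0$ and $\Delta_1=\dots=\Delta_n=1$.
> 2. For $k=1,2,3,\dots$
>    - Let $w^k=w$.
>    - For $j=1,\dots,n$, compute $d$ by (5) and set $w_j\leftarrow w_j+d$ and $\Delta_j\leftarrow\max(2|d|,\,2^{-r}\Delta_j)$.

The order $1,\dots,n$ is the *cyclic order*. By *arbitrary order* we mean that each pass may use any permutation, possibly random or adaptive.

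No step crosses zero. After a distance $s$ along the step, the slope of $f$ in the direction of motion is at most $-|v|+U_js\le0$. Hence the step never passes the minimum along the coordinate, all iterates lie in $\mathcal L$, and

$$f(w)-f(w+de_j)\ \ge\ \tfrac12|v||d|\ \ge\ \tfrac12U_jd^2.\tag{6}$$

We call a visit *full* if $U_j|d|=|v|$ and *capped* if $|d|=\Delta_j$. Every visit multiplies the radius by a factor in $[2^{-r},2]$, and a capped visit doubles it.

## 4. Lower Bounds

Suppose a feature first moves in pass $t$. Its radius at that visit is $2^{-r(t-1)}$ and at most doubles in each later pass. Summing the geometric series gives the following lemma.

**Lemma 1** *If feature $j$ first moves in pass $t$, then $|w_j|<2^{\,k-(1+r)t+2}$ until the end of pass $k$, for every $k\ge t$.*

### 4.1 An Exponential Lower Bound

Consider $n$ documents with alternating labels. The first contains word 1, and the $i$th contains words $i-1$ and $i$:

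$$\bar x_1=e_1,\qquad\bar x_i=e_{i-1}+e_i\quad(2\le i\le n),\qquad y_i=(-1)^i.\tag{7}$$

At $w=0$, the two documents containing a word $j<n$ cancel in the gradient. Feature $j$ therefore stays at zero until feature $j+1$ has moved a distance of order $1/C$. By Lemma 1, this takes nearly as long as feature $j+1$ has itself waited when $r=1$. Appendix A proves the following theorem.

**Theorem 2** *Let $n\ge16$, $l=n$, $C=n^3$, and $0<r\le1$. Take the labels in (7) and any instances with $|x_{ij}-\bar x_{ij}|\le1/(2n^7)$ for all $i,j$. Then Algorithm 1 has $f(w^k)>2f^*$*

*(a) for all $k\le2^{rn}/(8n^3)$ under the cyclic order, and*

*(b) for all $k\le2^{\,rn-(2+3\log_2n)^2}$ under arbitrary order.*

For example, with 64 documents and 64 words, the relative error of BBR still exceeds one at pass $2^{43}$. Part (b) shows that random permutations, which Yuan et al. (2010) use to speed up CDN, do not remove the exponential growth. The large $C$ is not essential, because $C=1$ with $n^3$ copies of each document gives the same iterates.

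Finite precision can turn the delay into a failure. Suppose the radii are stored in IEEE double precision with the default rounding, and everything else is exact. After 1075 idle passes a radius is rounded to zero, and (2) keeps it there. For $n=32$, the proof shows that feature 1 is idle for longer than this, so the relative error exceeds one forever.

### 4.2 Problems with a Bounded Condition Number

Standard coordinate descent methods converge linearly under strong convexity. The next result, proved in Appendix B, shows that BBR can remain sublinear for exponentially long even if the condition number is bounded independently of $n$.

**Theorem 3** *Fix $C\ge16$ and let $\lambda=1-4/C$. There is $a>0$, depending only on $C$, with the following property. For every $n\ge2$, there are $2n+1$ labeled instances in $[0,1]^n$ such that*

$$f_0-f^*\le C,\qquad\frac1{300C}I\preceq\nabla^2L(w)\preceq2CI\quad\text{on }\mathcal L,$$

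*and BBR ($r=1$, cyclic order) satisfies*

$$f(w^k)-f^*\ge a\,k^{-2\log_2(1/\lambda)}\qquad\text{for }1\le k\le a2^n.$$

For $C=16$ the lower bound is about $ak^{-0.83}$, which decays more slowly than $1/k$. The exponent tends to zero as $C$ grows. The bound has the form of a linear rate $\lambda^{2m}$ with $m=\log_2k$, because $k$ passes advance only about $\log_2k$ links of the chain.

### 4.3 Ignoring Zero Steps

A natural repair is to leave the radius unchanged when $d=0$. However, a non-zero feature that has nearly converged also loses its radius. Appendix C uses such features to prove the following theorem.

**Theorem 4** *Let $n\ge16$ be even and $C=n^3$. In (7), change the entry $\bar x_{ii}$ to $1+3/C$ for every even $i$. If BBR ($r=1$, cyclic order) skips the update (2) whenever $d=0$, then $f(w^k)>2f^*$ for all $k\le2^{n/2}/(4n^3)$.*

## 5. Upper Bounds

The results of this section hold for every data set and under arbitrary order.

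### 5.1 Convergence

A feature that violates optimality at pass $k$ may need about $k$ more passes to react. We must show that the other features cannot meanwhile remove the violation without decreasing $f$. If $D$ is the decrease over these passes, (6) and the Cauchy–Schwarz inequality bound the distance traveled only by $O(\sqrt{kD})$. Appendix D removes the dependence on $k$.

**Lemma 5** *There is $K$, depending only on the data and $C$, such that any consecutive visits that decrease $f$ by a total of $D$ satisfy $\sum|d|\le K\sqrt D$.*

From this lemma, Appendix E shows that the error eventually falls by a fixed factor each time the number of passes roughly doubles.

**Theorem 6** *For $0\le r\le1$, the sequence $\{w^k\}$ converges to an optimal solution $w^*$ of (1), even if the solution is not unique. There is $c>0$, depending only on the data and $C$, such that*

$$f(w^k)-f^*=O(k^{-c})\quad\text{and}\quad\|w^k-w^*\|_1=O(k^{-c/2}).$$

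### 5.2 Shrinking the Radii More Slowly

A capped visit doubles a radius, and at least $1/r$ passes are needed to undo the doubling. If $r$ is small compared with $1/n$, then in the long run most passes contain no capped visit. Appendix F turns this observation into a complexity bound.

**Theorem 7** *Let $0\le r\le1/(4n)$, $0<\epsilon\le1$, and $b\equiv\log_2\max(1,2f_0)$. Then $f(w^{k+1})\le(1+\epsilon)f^*$ for every even*

$$k\ \ge\ 4nb+576\,nMf_0/\epsilon^2 .$$

*Moreover, $f(w^k)$ converges to $f^*$ at least R-linearly.*

This bound is polynomial in $n$, $l$, $C$, $\max|x_{ij}|$, and $1/\epsilon$. In Theorem 2 all these quantities are polynomial in $n$, yet the number of passes is superpolynomial when $rn/\log n\to\infty$. The transition therefore occurs at $r$ of order $1/n$, up to a factor of $\log n$.

## 6. Discussions and Conclusions

Rule (2) treats a short step as a reason to reduce the trust region. Under L1 regularization, a step is often short only because the feature is not yet needed. We have shown that the resulting delays can compound exponentially, although BBR always converges in exact arithmetic.

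Slower shrinking restores a polynomial bound. So does the familiar safeguard of a fixed positive floor on the radii; see the end of Appendix F. Our results concern the algorithm as published, and a particular implementation may already include such a safeguard. They do not say how often long delays occur on real data.

Two questions remain open. First, our estimate of $K$ is too large to give a general upper bound that matches Theorem 2, so the worst case may be worse than singly exponential. Second, Theorem 3 covers only $k\le a2^n$. We do not know whether BBR is eventually linearly convergent on every fixed data set.

## Appendix A. Proof of Theorem 2

In Appendices A–C we use the variables $u_j\equiv(-1)^jw_j$ and put $u_0\equiv0$. The loss term of the data (7) is then $\bar L=C\sum_{i=1}^n\xi(u_i-u_{i-1})$.

Every $w$ with $\|w\|_1\le n^4$, and in particular every $w\in\mathcal L$, satisfies

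$$|w^T(x_i-\bar x_i)|\le\frac1{2C},\qquad|\nabla_jL(w)-\nabla_j\bar L(w)|\le\frac{Cn}{2n^7}+2C\cdot\frac14\cdot\frac1{2C}\le\frac12.\tag{8}$$

The second bound uses $|\xi'|\le1$, $\xi''\le1/4$, and the fact that each word occurs in at most two documents.

We first compare function values. At $u_j=j\ln C$, every margin $y_iw^Tx_i$ is at least $\ln C-1/(2C)$, so

$$f^*\le\tfrac32n(n+1)\ln n+2n.\tag{9}$$

If $w\in\mathcal L$ and $w_1=0$, the first instance alone gives $f(w)\ge n^3\ln2-1/2$. This exceeds twice the right-hand side of (9), because

$$\frac{3(1+1/n)\ln n}{n}+\frac4{n^2}+\frac1{2n^3}$$

is decreasing for $n\ge16$ and is below $0.57<\ln2$ at $n=16$. It therefore suffices to show that $w_1$ stays at zero.

If $j<n$ and $u_{j-1}=0$, then

$$\partial\bar L/\partial u_j=C\big(\xi'(u_j)-\xi'(u_{j+1}-u_j)\big).\tag{10}$$

At $u_j=0$ this is at most $C|u_{j+1}|/4$ in absolute value. A zero feature moves only if $|\nabla_jL|>1$, which by (8) requires $|u_{j+1}|>2/C$. By induction, the features make their first moves in the order $n,n-1,\dots,1$.

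Let $t_q$ be the pass in which feature $n+1-q$ first moves, or $\infty$ if it never does. Then $w_1^k=0$ for $k\le t_n$. With $B\equiv\log_2(2C)$, Lemma 1 gives

$$t_{q+1}\ge(1+r)t_q-B,\quad\text{that is,}\quad t_{q+1}-B/r\ge(1+r)(t_q-B/r).$$

Since $1+r\ge2^r$, it follows that

$$t_{q_0}\ge B/r+1\quad\text{implies}\quad t_n\ge2^{r(n-q_0)}.\tag{11}$$

For $q_0>n$ the conclusion of (11) holds trivially.

*Part (a).* Feature $j$ is visited before feature $j+1$, so $t_{q+1}\ge t_q+1$ and $t_q\ge q$. Take $q_0=\lceil B/r+1\rceil$. Then $rq_0\le B+2$, and (11) gives $t_n\ge2^{rn}/(8n^3)$.

*Part (b).* Consider the first step of a feature $j<n$. It does not pass the minimum along the coordinate, so $\partial L/\partial u_j$ keeps its sign and has absolute value at least one along the step. By (8), the derivative (10) has the same sign throughout. As (10) is increasing in $u_j$ and vanishes at $u_{j+1}/2$, the step ends with $|u_j|<|u_{j+1}|/2$.

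Suppose $s\ge2$ features first move in the same pass. The first moves by at most one, and each is visited only once. Thus the $(s-1)$st moves by at most $2^{2-s}$. This must exceed $2/C$, so $s<B$. Hence $t_q\ge q/B$. Take $q_0=\lceil B(B/r+1)\rceil$. Then $rq_0\le(B+1)^2=(2+3\log_2n)^2$, and (11) completes the proof.

## Appendix B. Proof of Theorem 3

Let $\tau_j\equiv\lambda^{n-j}/C^2$ for $j<n$, $\tau_n\equiv-1$, and $b_j\equiv2(1-\tau_j)/C\in[1/C,4/C]$. To the data (7), add the instance $e_n$ with label $(-1)^{n+1}$, and the instances $b_je_j$ with labels $(-1)^j$, $j=1,\dots,n$. With $u_{n+1}\equiv0$, identity (4) gives

$$f-f_0=\sum_{j=1}^n\Big[|u_j|-(1-\tau_j)u_j+C\chi(b_ju_j)\Big]+C\sum_{i=1}^{n+1}\chi(u_i-u_{i-1}).\tag{12}$$

The $j$th bracket equals $|u_j|+C\xi(b_ju_j)-C\ln2\ge|u_j|-C\ln2$. Every term of (12) except the $n$th bracket is nonnegative. Hence $f_0-f^*\le C\ln2$, and on $\mathcal L$ we have $|u_j|\le2C\ln2$ and $|b_ju_j|\le8\ln2$.

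Because $\xi''(8\ln2)>1/300$, the instances $b_je_j$ give the lower bound on the Hessian. They contribute at most $(4/C)I$ and the other instances at most $CI$, which gives the upper bound.

Next we bound the unique minimizer $u^*$ from below. Replacing each $u_j$ with $|u_j|$ does not increase (12), so $u^*\ge0$. For $u\ge0$, the right derivative of $f$ in $u_j$ is

$$G_j(u)=\tau_j+Cb_j\chi'(b_ju_j)+C\chi'(u_j-u_{j-1})-C\chi'(u_{j+1}-u_j).$$

Let $\hat u_j\equiv(\lambda^{n-j}-\lambda^n)/C$ for $0\le j\le n$, and $\hat u_{n+1}\equiv0$. For $1\le j<n$,

$$\hat u_{j+1}-2\hat u_j+\hat u_{j-1}=\lambda^{n-j-1}(1-\lambda)^2/C\ge16\lambda^{n-j}/C^3.$$

On $[0,1]$ we have $\chi'(s)\le s/4$ and $\chi''(s)\ge1/8$. Using $b_j\le2/C$ for $j<n$, we obtain

$$G_j(\hat u)\le(1+1-2)\frac{\lambda^{n-j}}{C^2}=0\quad(j<n),\qquad G_n(\hat u)\le-1+\frac4{C^2}+\frac14+\frac14<0.$$

If $\hat u_j-u_j^*$ had a positive maximum at some $j$, then $G_j(u^*)<G_j(\hat u)\le0$ because $\chi'$ is strictly increasing. This contradicts optimality. Thus $u^*\ge\hat u$, and

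$$u^*_{n+1-q}\ge(\lambda^{q-1}-\lambda^q)/C=4\lambda^{q-1}/C^2,\qquad q=1,\dots,n.\tag{13}$$

Now consider the iterates. If $j<n$ and $u_{j-1}=u_j=0$, then $|\nabla_jL|\le1-\tau_j+C|u_{j+1}|/4$. Feature $j$ therefore moves only if $|u_{j+1}|>4\lambda^{n-j}/C^3$. Define $t_q$ as in Appendix A; again $t_q\ge q$. Lemma 1 and $\lambda\ge3/4>2^{-1/2}$ give

$$t_{q+1}\ge2t_q-q/2-3\log_2C.$$

Hence $s_q\equiv t_q-q/2-1-3\log_2C$ satisfies $s_{q+1}\ge2s_q$. For $q_0\equiv\lceil4+6\log_2C\rceil\le n$ we have $s_{q_0}\ge1$, so $t_q\ge2^{q-q_0}$ for $q_0\le q\le n$.

Given $1\le k\le2^{n-q_0}$, take $q=q_0+\lceil\log_2k\rceil\le n$. Then $w^k_{n+1-q}=0$. Strong convexity on $\mathcal L$ and (13) give

$$f(w^k)-f^*\ge\frac{\|w^k-w^*\|^2}{600C}\ge\frac{16\lambda^{2q_0}}{600C^5}\,k^{-2\log_2(1/\lambda)}.$$

We take $a$ to be the smaller of this coefficient and $2^{-q_0}$.

## Appendix C. Proof of Theorem 4

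Let $\alpha\equiv1+3/C$. The $i$th margin is $\alpha u_i-u_{i-1}$ for even $i$ and $u_i-u_{i-1}$ for odd $i$. Bound (9) remains valid, and $w_1=0$ implies $f(w)\ge C\ln2>2f^*$.

First consider an even feature $j<n$ whose two neighbors have not moved. By (4), the right derivative of $f$ at $u_j=s\ge0$ is

$$G(s)=-\tfrac12+C\big(\alpha\chi'(\alpha s)+\chi'(s)\big).$$

The function $G'$ is strictly decreasing, and $G'(s)\le U_j\le G'(0)$ at a visit with $u_j=s$. On $[0,2/C]$ we have $G'\ge\frac34G'(0)\ge\frac38C$. Hence $G$ has a root $s^\circ\in(0,\frac4{3C}]$.

We claim that at its visit in pass $k$, this feature has $\Delta_j=2^{1-k}$ and $0<s^\circ-u_j\le4^{1-k}s^\circ$. This holds for $k=1$. If it holds for $k$, the average of $G'$ over $[u_j,s^\circ]$ lies in $[\frac34U_j,U_j)$. Since $4^{1-k}s^\circ\le\Delta_j/4$, the visit is full and

$$\tfrac34(s^\circ-u_j)\le|d|<s^\circ-u_j\le\Delta_j/4.$$

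The step is non-zero, so the radius is halved, and the claim holds for $k+1$.

Next consider an odd feature $j$ at zero. It has $|\nabla_jL|\le\frac C4(|u_{j-1}|+\alpha|u_{j+1}|)$. If $|u_{j-1}|\le\frac4{3C}$, it can move only when $|u_{j+1}|>\frac7{3C}$. By the claim and induction, the odd features first move in the order $n-1,n-3,\dots,1$. Denote these passes by $t_1,\dots,t_{n/2}$.

Suppose the odd feature $j+2$ first moves in pass $t_q$. Then feature $j+1$ enters pass $t_q+1$ with radius $2^{-t_q}$ and value in $[0,\frac4{3C}]$. It must travel more than $1/C$ before feature $j$ moves. Up to that moment it travels less than $2^{t_{q+1}-2t_q}$. Therefore

$$t_{q+1}\ge t_q+1\quad\text{and}\quad t_{q+1}\ge2t_q-\log_2C.$$

Arguing as for (11) with $q_0=\lceil\log_2C+1\rceil$, we get $t_{n/2}\ge2^{n/2}/(4C)$.

## Appendix D. Proof of Lemma 5

We first pass to a smooth function. Write $w=w^+-w^-$ with positive and negative parts, and let $z=(w^+,w^-)\in R^N$, where $N\equiv2n$. Let $A$ have rows $y_i[x_i^T,\,-x_i^T]$, and define on all of $R^N$

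$$\bar f(z)\equiv\mathbf 1^Tz+C\sum_i\xi((Az)_i),\qquad g\equiv\nabla\bar f.$$

All iterates have margins in $[-R,R]$, where $R\equiv f_0\max|x_{ij}|$. Outside this interval, we replace $\xi$ with its second-order Taylor polynomial at the nearer endpoint. Values and gradients at the iterates do not change, and now $\mu\le C\xi''\le C/4$ everywhere for some $\mu>0$. Choose $\Lambda>0$ so that $g$ is $2\Lambda^2$-Lipschitz.

Because no step crosses zero, a non-zero step $z\to z^+$ changes exactly one component $p$, by $\pm|d|$, and $|g_p(z)|=|v|$. By (6),

$$\bar f(z)-\bar f(z^+)\ge\tfrac12|g_p(z)||d|.\tag{14}$$

### D.1 Gaps of Sub-problems

For $J\subseteq\{1,\dots,N\}$, let $A_J$ consist of the columns of $A$ in $J$. Call $J$ *regular* if $\mathbf 1_J\in\operatorname{range}(A_J^T)$; the empty set is regular. We always have $g_J-\mathbf 1_J\in\operatorname{range}(A_J^T)$. Thus there is $\gamma>0$ such that $\|g_J(z)\|\ge\gamma$ for all $z$ and all non-regular $J$.

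For regular $J$, let $m_J(z)$ be the infimum of $\bar f(z+s)$ over vectors $s$ supported on $J$, and put

$$\phi_J(z)\equiv\sqrt{\bar f(z)-m_J(z)}.$$

In particular, $\phi_\emptyset=0$. For nonempty regular $J$, we have $g_J\in\operatorname{range}(A_J^T)$ and $\bar f(z+s)\ge\bar f(z)+g_J^Ts_J+\frac\mu2\|A_Js_J\|^2$. If $\sigma_J$ is the smallest positive singular value of $A_J$, it follows that

$$\phi_J(z)\le\|g_J(z)\|/(\sigma_J\sqrt{2\mu}).\tag{15}$$

We need three properties.

**(i)** *Each $\phi_J$ is $\Lambda$-Lipschitz.* The function $m_J$ is finite and convex, so it has a sub-gradient at $z$. Hence, for some vector $h$ and all $s\in R^N$,

$$0\le\phi_J(z+s)^2\le\phi_J(z)^2+h^Ts+\Lambda^2\|s\|^2.$$

Minimizing the right-hand side shows that $\|h\|\le2\Lambda\phi_J(z)$. That side is therefore at most $(\phi_J(z)+\Lambda\|s\|)^2$.

**(ii)** *A non-zero step in $p\in J$ decreases $\phi_J$ by at least $|g_p(z)||d|/(4\phi_J(z))$.* Such a step does not change $m_J$, so this follows from (14).

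**(iii)** *There are $\eta_0>0$ and $0<\beta\le1$ such that, if $J$ is regular and $\theta\equiv\max(\phi_J(z),|g_p(z)|)\le\eta_0$, then $J\cup\{p\}$ is regular and $\beta\phi_{J\cup\{p\}}(z)\le\theta$.* A gradient step on $J$ shows that $\|g_J\|\le2\Lambda\phi_J$. Hence $\|g_{J\cup\{p\}}\|\le(2\Lambda+1)\theta$. Take $\eta_0<\gamma/(2\Lambda+1)$ and apply (15) to the finitely many regular sets.

### D.2 A Potential Function

Fix $0<\eta\le\beta^N\eta_0$. For $m=0,\dots,N$, define

$$\psi_m(z)\equiv\min\Big(\{\eta\}\cup\big\{\beta^{|J|}\phi_J(z)\ \big|\ J\text{ regular},\ |J|\ge m\big\}\Big).$$

By (i), any step increases $\psi_m$ by at most $\Lambda|d|$.

Consider a non-zero step in $p$ with $|g_p(z)|<\eta$. Let $q$ be the largest $m$ for which $\psi_m(z)$ is attained by a set $J$ with $p\notin J$ and $\phi_J(z)\le|g_p(z)|$. The empty set qualifies for $m=0$ and no set qualifies for $m=N$, so $0\le q<N$. Adding $p$ to such a set and using (iii), we get

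$$\psi_{q+1}(z)\le|g_p(z)|<\eta.\tag{16}$$

Let $m>q$. If $\psi_m(z)=\eta$, it cannot increase. Otherwise it is attained by a set $J$ with $\phi_J(z)\le\eta_0$. If $p\notin J$, the choice of $q$ gives $\phi_J(z)>|g_p(z)|$, and (iii) shows that $J\cup\{p\}$ also attains the minimum. We may thus assume $p\in J$. By (ii), $\psi_m$ decreases by at least $\beta^N|g_p(z)||d|/(4\phi_J(z))$. For $m=q+1$, (16) gives $\phi_J(z)\le\beta^{-N}|g_p(z)|$, so the decrease is at least $\beta^{2N}|d|/4$.

Now define

$$\omega_m\equiv4\beta^{-2N}\Big(1+\Lambda\sum_{i=1}^{m-1}\omega_i\Big),\qquad W\equiv\sum_{m=1}^N\omega_m,\qquad\Psi\equiv\sum_{m=1}^N\omega_m\psi_m\in[0,W\eta].$$

By the preceding paragraph, a step with $|g_p|<\eta$ decreases $\Psi$ by at least $|d|$. Any other step increases $\Psi$ by at most $\Lambda W|d|$, and by (14) those steps have total length at most $2D/\eta$. Therefore

$$\sum|d|\le W\eta+(1+\Lambda W)\,2D/\eta.$$

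If $D=0$, every step is zero. Otherwise $0<D\le f_0$, and the choice $\eta=\beta^N\eta_0\sqrt{D/f_0}$ proves the lemma.

## Appendix E. Proof of Theorem 6

We first show that a violation of optimality persists while the gradient changes little.

**Lemma 8** *Consider consecutive visits ending at $\bar w$, and let $\bar v\equiv\nabla_j^Sf(\bar w)$. Suppose that $|\nabla_jL(w)-\nabla_jL(\bar w)|\le\rho<|\bar v|$ at all their iterates. Then every visit to $j$ among them has $|v|\ge|\bar v|-\rho$, and all but at most one are full or capped.*

**Proof** By symmetry, assume $\bar v<0$. If $\bar w_j\ge0$, then $\nabla_jL+1\le\bar v+\rho<0$ throughout. Hence $v\le\bar v+\rho$ at every visit to $j$, whatever the sign of $w_j$.

If $\bar w_j<0$, then $\nabla_jL-1\le\bar v+\rho<0$ throughout, so $w_j$ cannot move from zero to a negative value. As no step crosses zero, $w_j$ is negative throughout, and again $v\le\bar v+\rho$.

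In both cases every visit to $j$ increases $w_j$, so at most one ends at zero. By (5), the others are full or capped. ∎

By Lemma 5, the whole path has finite length. Thus $w^k$ converges to some $w^*$, and $\delta_k\equiv f(w^k)-f(w^*)$ satisfies

$$\|w^k-w^*\|_1\le K\sqrt{\delta_k}.\tag{17}$$

Consider the $k+2$ passes from $w^k$ to $w^{2k+2}$. Their total length is at most $P\equiv K\sqrt{\delta_k-\delta_{2k+2}}$, so each $\nabla_jL$ varies by at most $MP$. Let $k$ be large enough that $P<1$. We claim that

$$\|\nabla^Sf(w^{2k+2})\|_\infty\le2MP.\tag{18}$$

Suppose component $j$ violates (18). By Lemma 8, every visit to $j$ in these passes has $|v|>MP$. A full visit would have $|d|>P$, which is impossible. Hence all but at most one of the $k+2$ visits are capped.

The radius at the start of pass $k$ is at least $2^{1-k}$. The last capped visit follows at least $k$ capped visits and at most one other. Its step is therefore at least $2^{1-k}\cdot2^k\cdot2^{-1}=1>P$. This contradiction proves (18).

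Since $P\to0$, inequalities (3) and (18) show that $w^*$ is optimal. Combining (3), (17), and (18) then gives

$$\delta_{2k+2}\le Q(\delta_k-\delta_{2k+2}),\qquad Q\equiv1+4M^2K^4.$$

For large $k$, the error is thus divided by at least $1+1/Q$ whenever $k+2$ doubles. As $\delta_k$ is non-increasing, $\delta_k=O(k^{-c})$ with $c=\log_2(1+1/Q)$. The rate of the iterates follows from (17).

## Appendix F. Proof of Theorem 7

We may assume $M>0$, since otherwise $w=0$ is optimal. Steps do not cross zero, so $|d|\le f_0$ and no radius exceeds $2^b$. If feature $j$ has $m$ capped visits in the first $k$ passes, its radius afterwards is at least $2^{m-rk}$. Hence $m\le rk+b$, and there are at most $k/4+nb$ capped visits in total.

For even $k$, divide the passes into $k/2$ consecutive pairs. Call a pair *clean* if it contains no capped visit. At least $k/4-nb$ pairs are clean.

Consider a clean pair that ends at $\bar w$ and decreases $f$ by $D$. Along a step in feature $j$, we have $|\nabla^2_{j'j}L|\le\sqrt{MU_j}$ for every $j'$. By (6), a step that decreases $f$ by $D'$ therefore changes each partial derivative by at most $\sqrt{2MD'}$. Over the $2n$ visits, the Cauchy–Schwarz inequality bounds the total change by $\rho\equiv2\sqrt{nMD}$.

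If $|\nabla_j^Sf(\bar w)|>\rho$, Lemma 8 shows that one of the two visits to $j$ is full. Then (6) gives $D\ge(|\nabla^S_jf(\bar w)|-\rho)^2/(2M)$. In all cases,

$$\|\nabla^Sf(\bar w)\|_\infty\le\rho+\sqrt{2MD}\le4\sqrt{nMD}.\tag{19}$$

Let $\delta\equiv f(\bar w)-f^*$. We have $\|\bar w-w^*\|_1\le f(\bar w)+f^*=\delta+2f^*$. If $\delta>\epsilon f^*$, then (3) gives $\|\nabla^Sf(\bar w)\|_\infty>\epsilon/3$, and (19) gives $D>\epsilon^2/(144nM)$. The total decrease is at most $f_0$, so fewer than $144nMf_0/\epsilon^2$ clean pairs can end with $\delta>\epsilon f^*$. This proves the stated bound.

Inequalities (3), (17), and (19) also give $\delta\le16nMK^2D$. Every clean pair thus reduces the error by a fixed factor, which proves R-linear convergence.

Finally, suppose instead that $r=1$ and the radii are kept at or above a fixed $\Delta_{\min}>0$. A capped visit then decreases $f$ by at least $|v|\Delta_{\min}/2$. Consequently (19) holds for every pair of passes once $2D/\Delta_{\min}$ is added to its right-hand side. Each pair ending with $\delta>\epsilon f^*$ decreases $f$ by at least $\min(\epsilon^2/(576nM),\ \epsilon\Delta_{\min}/12)$, which again gives a polynomial bound.
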